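# Correlated Information Design in Allocation with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal either keeps a good or gives it to one of at least two agents, all of whom want it. There are no transfers, but she can verify an agent's signal at a cost. The agents' values to her are independent, with positive densities on intervals that straddle her reserve value. Chen, Hu and Yang characterized agent-optimal information for independent signals and showed that, with one agent, it is principal-worst. We let the designer choose any joint signal structure and break the principal's ties. For all such priors and all costs, we characterize (i) the outcomes that maximize the total allocation probability, (ii) the trade-off between this probability and the principal's payoff, and (iii) exactly when every agent-optimal outcome is principal-worst. We find the Pareto frontier of individual payoffs when the agents other than the one with the highest mean either share a mean or all have means at most the reserve value. For three or more agents with arbitrary means, we find the limit of the attainable payoff set as verification costs grow.

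## 1 Introduction

This paper asks what an information designer can achieve in the allocation problem of Ben-Porath, Dekel and Lipman (2014) when she may correlate the agents' signals. A principal has one good, and each agent wants to receive it. The designer chooses what the agents learn about their values to the principal. The principal then commits to a mechanism, which may use costly checks but not money. A grant referee, for example, can tell each applicant how his proposal compares with the others, and not only how good it is.

Chen, Hu and Yang (2022), henceforth CHY, introduced information design into this problem. Their central results concern one agent. If he is not worth the good on average, agent-optimal information pools his high types at the reserve value plus the checking cost. In all cases, agent-optimal information is principal-worst. With several agents and independent signals, they find the information that maximizes the total allocation probability and show by example that it need not be principal-worst. They leave principal-optimal design with correlated signals open, because the principal's optimal payoff under correlation is not known.

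We solve both design problems over all information structures, for two or more agents with independent types whose densities are positive on intervals straddling the reserve value. Ties among the principal's optimal mechanisms are broken by the designer. There are three groups of results.

First, we characterize agent-optimal information (Proposition 1). The answer depends on one statistic $\kappa$ of the priors. If $\kappa\ge0$, the good can be allocated with probability one. If $\kappa<0$, then for any positive weights on the agents there is a unique optimal allocation. It ranks agents by linear scores and pools each agent's winning types at the reserve value itself. Checking costs play no role.

Second, every agent-optimal outcome is principal-worst if and only if $\kappa\le0$ (Proposition 2). With identical priors, this says that the expected highest type is at most the reserve value. We also find the frontier between the total allocation probability and the principal's payoff. At its principal-optimal end she obtains the first best (Proposition 3).

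Third, we study individual payoffs. If no agent's mean exceeds the reserve value, we find the entire attainable set (Proposition 4). If the agents behind the front-runner share a mean, or all have means at most the reserve value, we find the Pareto frontier (Proposition 5). This covers every two-agent problem. The frontier is reached by telling only the front-runner which of his rivals should win, and public information can be strictly worse. For three or more agents with arbitrary means, we find the limit of the attainable set as checking becomes expensive (Proposition 6).

After a review of the literature, Section 2 describes the model and Section 3 derives restrictions that hold under all information structures. Sections 4–6 give the three groups of results, and Section 7 concludes. Appendix A contains the proofs.

### Related literature

The paper draws on three lines of work: costly verification, mechanisms with correlated information, and information design.

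The closest work on costly verification is CHY. We use the proposition numbers of its 2022 version; the published version (Chen, Hu and Yang, 2025) centers on one agent. CHY already observe that correlation leaves the principal-worst payoff unchanged. Bayrak et al. (2022) study ambiguity about the prior, and Hu and Li (2026) study goods of different qualities. Kattwinkel and Knoepfle (2023) give the principal a signal correlated with a single agent's type.

Comparing the reports of agents who share information is a classical device (Crémer and McLean, 1988; Maskin, 1999), and our Lemma 2 applies it. Kattwinkel et al. (2022) and Niemeyer and Preusser (2024) study allocation without transfers under a given correlated prior. Krähmer (2020) and Zhu (2023) use randomized or encrypted disclosure to relax incentive constraints. In Propositions 5 and 6, the designer instead makes selected incentive constraints bind, so as to limit what the principal can do.

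Asking which payoffs can arise across information structures follows Bergemann, Brooks and Morris (2015) and Roesler and Szentes (2017). With public signals, our problem reduces to persuading a receiver who selects one alternative (Kamenica and Gentzkow, 2011; Dughmi and Xu, 2016). Banerjee et al. (2024) study such selection with independent signals. In those papers the receiver sees the signals, whereas ours must elicit them.

## 2 The model

### 2.1 Preliminaries

The agents are $\mathcal I=\{1,\dots,I\}$, with $I\ge2$. Let $\hat{\mathcal I}=\mathcal I\cup\{0\}$, where $0$ means that the principal keeps the good. Her reserve value is $R$.

The types $t_i$ are independent. Type $t_i$ has distribution $F_i$, mean $\mu_i$, and a positive density on $[\underline t_i,\bar t_i]$, where $\underline t_i<R<\bar t_i$. The principal's net value from agent $i$ is $u_i=t_i-R$, with mean $\nu_i=\mu_i-R$. Put $u_0\equiv0$. An agent's payoff is his probability of receiving the good.

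An *information structure* is a joint distribution of $\mathbf t$ and a signal profile $\mathbf s=(s_1,\dots,s_I)$ with the given marginal on $\mathbf t$. Signals take values in standard Borel spaces. The structure is common knowledge, and agent $i$ observes only $s_i$. The principal can learn $s_i$ by a check that costs $c_i>0$. The independent designs of CHY are a special case.

### 2.2 Direct mechanisms

A *mechanism* specifies, for each report profile, the probability $p_i(\mathbf s)$ that $i$ receives the good and the probability $q_i(\mathbf s)$ that he receives it after a check. These are measurable and satisfy $0\le q_i\le p_i$ and $p_0:=1-\sum_{i\in\mathcal I}p_i\ge0$. They must also satisfy

$$
\mathbb E[p_i(s_i,\mathbf s_{-i})\mid s_i]\ \ge\ \mathbb E[p_i(s_i',\mathbf s_{-i})-q_i(s_i',\mathbf s_{-i})\mid s_i]\qquad\forall i,s_i,s_i'. \tag{IC}
$$

These are the constraints of CHY, with beliefs conditioned on the agent's signal.

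Correlation does not make this class restrictive. Given an equilibrium of any game with checks, define $p_i$ and $q_i$ from equilibrium play. An agent who imitates $s_i'$ changes nothing relative to a true $s_i'$ unless he is checked. Hence (IC) holds, and the checking cost of $(p,q)$ is no higher than in the game.

### 2.3 Mechanism design and information design

Given the information structure, the principal chooses a mechanism to maximize

$$
Y=\mathbb E\sum_{i\in\mathcal I}\big[p_i(\mathbf s)u_i-q_i(\mathbf s)c_i\big].
$$

An *outcome* is an information structure together with an optimal mechanism. Agent $i$'s payoff is $x_i=\mathbb E\,p_i(\mathbf s)$, and $X=\sum_{i\in\mathcal I}x_i$. Let $\mathcal O(\mathbf c)\subset\mathbb R^{I+1}$ be the set of payoff vectors $(\mathbf x,Y)$ of outcomes.

For weights $\lambda\gg0$, an outcome is *$\lambda$-agent-optimal* if it maximizes $\sum_i\lambda_ix_i$. It is *aggregate agent-optimal* if it maximizes $X$. It is *Pareto agent-optimal* if no outcome is weakly better for all agents and strictly better for one. It is *principal-worst* if it minimizes $Y$.

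## 3 Benchmark restrictions for an arbitrary information structure

A *rule* is a measurable map $\pi$ from type profiles to probability vectors on $\hat{\mathcal I}$. The rule of an outcome is $\pi_i(\mathbf t)=\mathbb E[p_i(\mathbf s)\mid\mathbf t]$. For any rule, write

$$
x_i(\pi)=\mathbb E\pi_i,\quad X(\pi)=\sum_{i\in\mathcal I}x_i(\pi),\quad w_i(\pi)=\mathbb E[\pi_iu_i],\quad W(\pi)=\sum_{i\in\mathcal I}w_i(\pi).
$$

Let $\sigma\in\hat{\mathcal I}$ be a *recommendation* drawn from $\pi(\mathbf t)$. When $x_i(\pi)>0$, put $m_j(i)=\mathbb E[u_j\mid\sigma=i]$. Finally, let $Y^{PW}=\max\{0,\nu_1,\dots,\nu_I\}$.

We do not need to solve the principal's problem for every information structure, because three changes to a mechanism always preserve (IC). She can exclude an agent. She can transfer anyone's share to an agent whom she checks. She can also ignore all reports.

**Lemma 1.** *Every outcome has $Y^{PW}\le Y\le W(\pi)$, and its rule $\pi$ satisfies*

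$$w_i(\pi)\ge0\qquad\forall i\in\mathcal I,\tag{R1}$$

$$w_i(\pi)\ge\mathbb E[\pi_i(u_j-c_j)]\qquad\forall i\in\hat{\mathcal I},\ j\in\mathcal I,\tag{R2}$$

$$W(\pi)\ge Y^{PW}.\tag{R3}$$

Null information yields $Y^{PW}$, so this is the principal-worst payoff, as in Proposition 9 of CHY.

Call $\pi$ *obedient* if $m_i(i)\ge m_j(i)$ for all $i,j\in\hat{\mathcal I}$ with $x_i(\pi)>0$. The *announcement* of $\pi$ is the information structure in which every agent observes $\sigma$.

**Lemma 2.** *The announcement of an obedient rule $\pi$ supports an outcome with rule $\pi$, no checks, and $Y=W(\pi)$. Moreover, $\mathcal O(\mathbf c)$ is convex.*

## 4 Agent-optimal information design

With one agent, the solution depends on the sign of $\mu-R$. With several, it depends on the sign of

$$
\kappa=\min\Big\{\mathbb E\max_{i\in\mathcal I}\gamma_i(t_i-R)\ :\ \gamma\ge0,\ \textstyle\sum_i\gamma_i=1\Big\}. \tag{K}
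$$

If the priors are identical, the objective is convex and symmetric in $\gamma$, so $\kappa=(\mathbb E\max_it_i-R)/I$.

**Lemma 3.** *We have $\kappa=\max\{\min_{i\in\mathcal I}w_i(\pi):X(\pi)=1\}$. If $\kappa\le0$, then $\mu_i<R$ for every $i$, and every minimizer in* (K) *is strictly positive.*

Given weights $\lambda\gg0$ and cutoffs $t_i^\dagger\in(\underline t_i,R)$, define the *score* of agent $i$ as

$$
\lambda_i\,\frac{t_i-t_i^\dagger}{R-t_i^\dagger}.
$$

The *score rule* $\pi^\dagger$ gives the good to the agent with the highest score if that score is positive. Otherwise the principal keeps it.

**Proposition 1.** *Given the priors, $R$ and $\mathbf c$:*

1. *If $\kappa\ge0$, an outcome is aggregate agent-optimal if and only if $X=1$. Some announcement supports such an outcome.*
2. *If $\kappa<0$, then for each $\lambda\gg0$ there is a unique vector of cutoffs $t_i^\dagger\in(\underline t_i,R)$ such that*
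$$
\mathbb E\big[t_i\mid\pi^\dagger\text{ selects }i\big]=R\qquad\forall i\in\mathcal I.\tag{AO}
$$
*An outcome is $\lambda$-agent-optimal if and only if its rule equals $\pi^\dagger$ almost surely. The announcement of $\pi^\dagger$ supports such an outcome. Every such outcome has $Y=0$ and involves no checks.*

Condition (AO) replaces the condition $\mathbb E[t_i\mid t_i\ge s_i^\dagger]=R+c$ in Propositions 2 and 8 of CHY. The agents gain in two ways. A rival confirms the winner's claim, so the winner need not cover a checking cost. In addition, their high types are pooled jointly, so only one agent receives a winning signal at a time.

**Example 1.** Take two agents with uniform types on $[0,1]$, $R=0.8$ and $c_i=0.1$. The best independent design has $s_i^\dagger=0.8$ and $X=0.36$. As costs vanish, its value rises only to $0.64$. With equal weights, (AO) reads $\mathbb E[\max_it_i\mid\max_it_i\ge t^\dagger]=0.8$. This gives $t^\dagger=0.1+\sqrt{0.21}$ and $X\approx0.688$, whatever the costs.

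**Remark.** The designer can implement $\pi^\dagger$ with the signals used by CHY, namely an unbiased estimate of each agent's own type. Let $s_j=\mathbb E[t_j\mid\sigma]$, so that $\mathbb E[t_j\mid\mathbf s]=s_j$.

To see this, condition on $\mathbf t_{-j}$. The event $\sigma=0$ truncates $t_j$ from above at $t_j^\dagger$. The event $\sigma=i\notin\{0,j\}$ truncates it from above at a higher point, if at all. The event $\sigma=j$ truncates it from below. Hence $m_j(0)<m_j(i)\le\nu_j<m_j(j)$, and any two recommendations produce signal profiles that differ in at least two coordinates. The principal therefore detects every unilateral lie, and the proof of Lemma 2 applies.

## 5 Principal-related information design

### 5.1 Principal-worst information design

The next result determines when Proposition 4 of CHY extends to several agents.

**Proposition 2.** *The following are equivalent:*

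1. *Every Pareto agent-optimal outcome is principal-worst.*
2. *Every aggregate agent-optimal outcome is principal-worst.*
3. *$\kappa\le0$.*

*Whatever the sign of $\kappa$, some aggregate agent-optimal outcome is principal-worst.*

Suppose no mean exceeds $R$. As long as the principal sometimes keeps the good, any surplus she earns on an agent can be spent on giving it to him more often. When $\kappa>0$, the allocation probability reaches one before her surplus runs out. With the prior and reserve value of Example 1, $\mathbb E\max_it_i=I/(I+1)$. Statement 1 then holds for two, three or four agents and fails for five or more.

### 5.2 Principal-optimal information design

For $\bar X\in[0,1]$, consider the following problem, in which neither incentives nor costs appear:

$$
\max_\pi\ W(\pi)\quad\text{subject to (R1) and }X(\pi)\ge\bar X.\tag{P}
$$

**Proposition 3.** *Some outcome has $X\ge\bar X$ if and only if* (P) *is feasible. In that case the largest $Y$ among such outcomes is the value of* (P)*, and announcing any solution attains it. In particular, the principal-optimal payoff is the first best, $\mathbb E\max\{0,u_1,\dots,u_I\}$.*

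The last statement answers the question about correlation in the concluding section of CHY. The first-best rule $\pi^{FB}$ ranks agents by $t_i-R$, so the argument of the Remark shows that unbiased own-type signals again suffice. Disclosing each type to its owner alone is strictly worse, since $\pi^{FB}$ then requires checks.

## 6 Individual payoffs

### 6.1 Arbitrary verification costs

By Lemma 1, $\mathcal O(\mathbf c)$ is always contained in

$$
\mathcal V=\big\{(\mathbf x(\pi),Y)\ :\ \pi\text{ satisfies (R1)},\ Y^{PW}\le Y\le W(\pi)\big\}.
$$

**Proposition 4.** *If $\mu_i\le R$ for every $i$, then $\mathcal O(\mathbf c)=\mathcal V$ for all $\mathbf c$, and announcements attain every point of $\mathcal V$.*

When some mean exceeds $R$, the principal is tempted to give the good to that agent instead of following a recommendation. Fix a *front-runner* $k\in\arg\max_i\mu_i$, and consider the condition

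$$
\max\{\mu_j,R\}\text{ is the same for all agents }j\ne k.\tag{H}
$$

It holds if $I=2$, if all means are equal, or if at most one mean exceeds $R$. It places no other restriction on the priors or the costs.

**Proposition 5.** *Assume* (H)*. Let $\pi$ satisfy* (R1)*,* (R3)*, and* (R2) *for $j=k$. Then some outcome has $\mathbf x\ge\mathbf x(\pi)$ and $Y\ge W(\pi)$. In this outcome agent $k$ observes a recommendation, the other agents observe only whether it is $k$, and nobody is checked. Consequently, the Pareto frontier of $\mathcal O(\mathbf c)$ is that of the vectors $(\mathbf x(\pi),W(\pi))$ generated by such rules.*

The principal needs the front-runner's advice to choose among his rivals. If some of his reports won him the good unchecked, he would always make those reports. She must therefore either pay to check him or overrule all his recommendations at the same rate. Constraint (R2) makes the first course unprofitable, and (R3) the second.

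Under (H), the frontier thus depends on costs only through $c_k$, and it moves weakly outward as $c_k$ rises. In the one-agent problem, by contrast, a higher cost weakly hurts the agent.

**Example 2.** Let $u_1,u_2,u_3$ be uniform on $[-10,10]$, $[-\frac12,\frac12]$ and $[-1,3]$, and let $c_3\ge1$. Give the good to agent 1 if $u_1>7.5$ and to agent 2 otherwise. Then $w_1=35/32>\nu_3=1$ and $w_2=0$. Proposition 5 applies, so agent 2 can receive the good with probability $7/8$.

Suppose instead that all agents see the same signal. The principal learns it for free and selects the highest posterior mean. The mean of $u_3$ conditional on agent 2 winning is then at most $\frac12$, which forces $x_2\le3/4$.

### 6.2 Large verification costs

Without (H), the principal may be tempted by several agents. Telling the recommendation to each of them does not help, since she could compare their reports. The designer can instead split the recommendation among the agents so that each can distort it, undetected, in one chosen direction.

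**Proposition 6.** *Let $I\ge3$, with no restriction on the means. For every $\varepsilon>0$ there is $\bar c$ such that, whenever $\min_ic_i\ge\bar c$, every point of $\mathcal V$ lies within distance $\varepsilon$ of $\mathcal O(\mathbf c)$. Every compact subset of the interior of $\mathcal V$ is contained in $\mathcal O(\mathbf c)$ once $\min_ic_i$ is large enough.*

In the limit, optimality of the mechanism imposes only two restrictions on payoffs. Each agent must be worth the reserve value on average when he wins, and the principal must do as well as she could without information.

## 7 Concluding remarks

We have solved the aggregate agent-optimal and the principal-optimal design problems without restricting the signals, and determined when agent-optimal information is principal-worst.

Two questions remain. The first is the Pareto frontier of individual payoffs at fixed costs when (H) fails. There we have the outer bound of Lemma 1 and the limit in Proposition 6, but no exact description. The second concerns equilibrium selection. As in CHY, we require only that truth-telling be an equilibrium, and our mechanisms may have other equilibria.

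## A Proofs

The proofs appear in logical order, so Propositions 3 and 4 precede Propositions 1 and 2. We use two facts throughout.

First, the set of rules is convex and weak\* compact in $L^\infty$. Hence the set of vectors $(x_i(\pi),\mathbb E[\pi_iu_j])_{i,j}$ is convex and compact.

Second, $R$ is interior to every support. Hence $\pi^{FB}$ has $x_i>0$ for all $i\in\hat{\mathcal I}$, $w_i>0$ for all $i\in\mathcal I$, and $W>Y^{PW}$.

**Proof of Lemma 1.** Let $y_i=\mathbb E[p_iu_i-q_ic_i]\le w_i(\pi)$ and $y_0=0$. Then $Y=\sum_iy_i\le W(\pi)$.

Setting $p_i=q_i=0$ preserves (IC) for everyone, so optimality gives $y_i\ge0$. This proves (R1).

Condition (R2) is trivial for $j=i$. For $j\ne i$, add $p_i$ to both $p_j$ and $q_j$, and then set $p_i=0$ (and $q_i=0$ if $i\ne0$). Agent $j$'s truthful payoff weakly rises and $p_j-q_j$ is unchanged, so (IC) is preserved. Optimality gives $y_i\ge\mathbb E[p_i(u_j-c_j)]$, which proves (R2).

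Constant allocations satisfy (IC) without checks. Hence $Y\ge Y^{PW}$, and (R3) follows. ∎

**Proof of Lemma 2.** Follow the reported recommendation if all reports agree, and keep the good otherwise. A unilateral lie yields zero, so (IC) holds. The principal obtains $W(\pi)$. By obedience this equals $\mathbb E\max_{j\in\hat{\mathcal I}}m_j(\sigma)$, which bounds her payoff from any mechanism.

For convexity, draw one of two outcomes at random and add its name to every agent's signal. Run the corresponding mechanism if the reported names agree, and keep the good otherwise. This satisfies (IC). It is optimal because any mechanism for the combined structure restricts to a mechanism for each component. ∎

**Proof of Lemma 3.** Among rules with $X(\pi)=1$, the maximum of $\sum_i\gamma_iw_i(\pi)$ is $\mathbb E\max_i\gamma_iu_i$. The minimax theorem gives the first statement.

Suppose $\kappa\le0$, and let $\gamma$ be a minimizer. If some $\gamma_i=0$, choose $j$ with $\gamma_j>0$. Then $\kappa\ge\gamma_j\mathbb E\max\{u_j,0\}>0$, a contradiction. So $\gamma\gg0$.

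For any agents $i\ne j$, we have $\max_l\gamma_lu_l\ge\gamma_iu_i$, strictly on the positive-probability event $\{u_i<0<u_j\}$. Thus $0\ge\kappa>\gamma_i\nu_i$, and $\mu_i<R$. ∎

**Proof of Proposition 3.** By Lemma 1, the rule of an outcome with $X\ge\bar X$ is feasible in (P), and $Y$ is at most the value of (P).

Conversely, let $\pi$ solve (P). Suppose $x_i(\pi)>0$ and $m_j(i)>m_i(i)$. Since $m_i(i)\ge0=m_0(i)$, the index $j$ is an agent. Transferring $\pi_i$ to $j$ preserves (R1), does not lower $X$, and strictly raises $W$. This is a contradiction. So $\pi$ is obedient, and Lemma 2 applies. For $\bar X=0$, the rule $\pi^{FB}$ is a solution. ∎

The next lemma rearranges one type while leaving all moments of the other types fixed. It can therefore be applied to different agents in succession.

**Lemma 4.** *Fix a rule $\pi$ and an agent $j$. Write $x_i=x_i(\pi)$ and $\bar w=\max\{w_j(\pi),x_j\nu_j\}$. In each case below there is a rule $\pi'$ with $x_i(\pi')=x_i$ and $\mathbb E[\pi_i'u_l]=\mathbb E[\pi_iu_l]$ for all $i\in\hat{\mathcal I}$ and $l\ne j$, such that:*

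1. *$w_j(\pi')\ge\bar w$, and $\mathbb E[\pi_i'u_j]\le\mathbb E[\pi_iu_j]$ for all $i\ne j$.*
2. *$w_j(\pi')$ is any prescribed number in $[x_j\nu_j,\bar w]$, and $\mathbb E[\pi_i'u_j]\le x_i\nu_j$ for all $i\ne j$.*

**Proof.** Let $V=F_j(t_j)$, which is uniform and independent of $\mathbf t_{-j}$. Let $\bar\pi_i=\Pr(\sigma=i\mid\mathbf t_{-j})$ and $H(v)=\Pr(\sigma\ne j,V\le v\mid\mathbf t_{-j})$. Define

$$
V'=\begin{cases}H(V)&\text{if }\sigma\ne j,\\ 1-\bar\pi_j+V-H(V)&\text{if }\sigma=j.\end{cases}
$$

The functions $H(v)$ and $v-H(v)$ are the continuous distribution functions of the two parts of the conditional law of $V$. The two cases therefore map these parts to Lebesgue measure on $[0,1-\bar\pi_j]$ and on $[1-\bar\pi_j,1]$. So $t_j'=F_j^{-1}(V')$ has law $F_j$ and is independent of $\mathbf t_{-j}$.

For part 1, let $\pi'$ be the conditional law of $\sigma$ given $(t_j',\mathbf t_{-j})$. The law of $(\sigma,\mathbf t_{-j})$ is unchanged. On $\{\sigma\ne j\}$ we have $t_j'\le t_j$, which gives the inequalities for $i\ne j$. As $\sum_i\mathbb E[\pi_i'u_j]=\nu_j$, these imply $w_j(\pi')\ge w_j(\pi)$. Also $\pi_j'=\mathbf 1\{F_j(t_j)\ge1-\bar\pi_j\}$ almost surely. This is nondecreasing in $t_j$, so $w_j(\pi')\ge x_j\nu_j$.

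For part 2, let $\pi_j^+$ be the same indicator, and put $\pi_i^+=(1-\pi_j^+)\bar\pi_i/(1-\bar\pi_j)$ for $i\ne j$, with $0/0=0$. Every mixture $\pi'$ of $\pi^+$ and $\bar\pi$ preserves the law of $(\sigma,\mathbf t_{-j})$. For $i\ne j$, $\pi_i'$ is nonincreasing in $t_j$, so $\mathbb E[\pi_i'u_j]\le x_i\nu_j$. Finally, $w_j(\bar\pi)=x_j\nu_j$ and $w_j(\pi^+)\ge\bar w$, so some mixture has the prescribed value. ∎

Write $\nu_j^+=\max\{\nu_j,0\}$.

**Claim 1.** *Every point of $\mathcal V$ equals $(\mathbf x(\pi),W(\pi))$ for a rule $\pi$ that satisfies* (R1) *and $\mathbb E[\pi_iu_j]\le x_i(\pi)\nu_j$ for all $j\in\mathcal I$ and $i\in\hat{\mathcal I}\setminus\{j\}$.*

**Proof.** Let $\pi^0$ generate $(\mathbf x,Y)\in\mathcal V$. We have $\sum_jx_j\nu_j^+\le Y^{PW}\le Y\le W(\pi^0)$. Hence there are numbers $y_j\in[x_j\nu_j^+,\max\{w_j(\pi^0),x_j\nu_j\}]$ that sum to $Y$. Apply Lemma 4(2) to each agent in turn, with target $y_j$. ∎

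**Proof of Proposition 4.** The rule in Claim 1 has $m_i(i)\ge0\ge\nu_j\ge m_j(i)$ for every agent $j\ne i$, and $m_0(i)=0$. It is therefore obedient. Lemmas 1 and 2 complete the proof. ∎

**Proof of Proposition 1.** If $\kappa\ge0$, Lemma 3 shows that (P) is feasible for $\bar X=1$. Proposition 3 then gives part 1.

Suppose $\kappa<0$. Consider the *relaxed problem* of maximizing $\sum_i\lambda_ix_i(\pi)$ subject to (R1). It has a solution, and $\pi^{FB}$ satisfies its constraints strictly. Hence there are multipliers $\gamma\ge0$ such that every solution satisfies $\gamma_iw_i(\pi)=0$ for all $i$ and maximizes

$$
\mathbb E\sum_{i\in\mathcal I}\pi_i\,(\lambda_i+\gamma_iu_i)\tag{1}
$$

over all rules.

By Lemma 3, a solution keeps the good with positive probability. So the event $\{\lambda_i+\gamma_iu_i\le0\ \forall i\}$ has positive probability. This forces $\gamma_i>0$ and $t_i^\dagger:=R-\lambda_i/\gamma_i>\underline t_i$ for every $i$.

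With these cutoffs, $\lambda_i+\gamma_iu_i$ is the score of $i$. Ties have probability zero, so $\pi^\dagger$ is the almost surely unique maximizer of (1), and hence the unique solution of the relaxed problem. Each agent wins with positive probability, and $\gamma_iw_i(\pi^\dagger)=0$ gives (AO).

Now take any cutoffs that satisfy (AO). Their score rule maximizes (1) for $\gamma_i=\lambda_i/(R-t_i^\dagger)$ and has $w_i=0$ for all $i$. It therefore solves the relaxed problem and equals $\pi^\dagger$ almost surely. Comparing the sets on which the good is kept shows that the cutoffs coincide.

For an agent $j\ne i$, $\pi_i^\dagger$ is nonincreasing in $t_j$. Lemma 3 then gives $m_j(i)\le\nu_j<0=m_i(i)$, so $\pi^\dagger$ is obedient. By Lemmas 1 and 2, the $\lambda$-agent-optimal outcomes are exactly those whose rule solves the relaxed problem. For these outcomes $0\le Y\le W(\pi^\dagger)=0$, so the expected checking cost is zero. ∎

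**Proof of Proposition 2.** Statement 1 implies statement 2, because aggregate agent-optimal outcomes are Pareto agent-optimal.

To show that 2 implies 3, suppose $\kappa>0$. We find a rule with (R1), $X=1$ and $W>Y^{PW}$. If $Y^{PW}=0$, the maximizer in Lemma 3 is such a rule. If $Y^{PW}=\nu_k>0$, fix an agent $j\ne k$. Give the good to $j$ on $\{u_k<0<u_j\}$ and to $k$ elsewhere, so that $w_k>\nu_k$ and $w_j>0$. In either case Proposition 3 yields an outcome with $X=1$ and $Y>Y^{PW}$, so statement 2 fails.

To show that 3 implies 1, suppose $\kappa\le0$. By Lemma 3, Proposition 4 applies. Let $\pi$ be the rule of a Pareto agent-optimal outcome. There are two cases.

- If $X(\pi)=1$, a minimizer $\gamma\gg0$ in (K) gives $\sum_i\gamma_iw_i(\pi)\le\kappa\le0$. By (R1), every $w_i(\pi)$ is zero.
- If $X(\pi)<1$, suppose that some $w_i(\pi)>0$. Transferring a small fraction of $\pi_0$ to $i$ preserves (R1). By Proposition 4 the resulting agent payoffs are attainable, which contradicts Pareto optimality.

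In both cases $W(\pi)=0$, and so $Y=0=Y^{PW}$.

For the last statement, suppose first that $\max_i\mu_i\ge R$. Then null information, with the good given to a front-runner, has $X=1$ and $Y=Y^{PW}$. Otherwise, take the vector $\mathbf x$ of an aggregate agent-optimal outcome. By Proposition 4, $(\mathbf x,0)$ is attainable. ∎

**Proof of Proposition 5.** There are two steps. The first makes the rule obedient against every alternative except $k$. The second uses $k$'s private information to deal with that alternative.

*Step 1. Improving the rule.* Let $\rho$ be the common value of $\nu_j^+$ for agents $j\ne k$, so that $\rho\le\nu_k^+$. Apply Lemma 4(1) to $k$. Then apply Lemma 4(2), with the largest allowed target, to each other agent. This keeps $\mathbf x$ fixed, weakly raises every $w_i$, and weakly lowers $\mathbb E[\pi_iu_k]$ for $i\ne k$. The assumed constraints are therefore preserved.

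For recommendations of positive probability, we now have

$$
m_i(i)\ge\nu_i^+\ge\rho\quad(i\in\mathcal I),\qquad m_j(i)\le\nu_j\le\rho\quad(j\in\mathcal I\setminus\{k\},\ i\ne j).
$$

Suppose $x_0>0$ and $m_j(0)>0$ for some agent $j\ne k$. Then transfer $\pi_0$ to $j$, which raises $x_j$ and $w_j$. This preserves (R2) for the pair $(j,k)$, because $\mathbb E[\pi_0u_j]>0\ge\mathbb E[\pi_0(u_k-c_k)]$. Repeat the rearrangements, now with $x_0=0$.

We may therefore assume that

$$
m_i(i)\ge m_j(i)\qquad\text{whenever }x_i>0\text{ and }j\in\hat{\mathcal I}\setminus\{k\}.\tag{2}
$$

*Step 2. Implementing the rule.* Let $k$ observe $\sigma$, and let the others observe whether $\sigma=k$. Follow $k$'s report if all reports agree on whether $\sigma=k$, and keep the good otherwise. No unilateral lie wins the good for the liar. So (IC) holds, and the principal obtains $W=W(\pi)$.

Now take any mechanism. Let $J=\{i\in\hat{\mathcal I}\setminus\{k\}:x_i>0\}$. For $i\in J$, let $P_i$ and $Q_i$ be the values of $p_k$ and $q_k$ when $\sigma=i$. Put $\varphi=\min_{i\in J}P_i$, or $\varphi=0$ if $J$ is empty. The other agents' signals are the same for all $i\in J$, so (IC) for $k$ gives $Q_i\ge P_i-\varphi$.

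By (2), the principal's payoff conditional on $\sigma=i\in J$ is at most

$$
\begin{aligned}
&P_im_k(i)+(1-P_i)m_i(i)-c_k(P_i-\varphi)\\
&\qquad=m_i(i)+\varphi\,[m_k(i)-m_i(i)]+(P_i-\varphi)[m_k(i)-c_k-m_i(i)].
\end{aligned}
$$

The last term is nonpositive by (R2). Conditional on $\sigma=k$, her payoff is at most $m_k(k)$, again by (2). Averaging over $\sigma$ and using (R3) gives $Y\le W+\varphi(\nu_k-W)\le W$. The proposed mechanism is therefore optimal.

Together with Lemma 1, this shows that every point of either set in the proposition is weakly dominated by a point of the other. Their Pareto frontiers thus coincide. ∎

**Proof of Proposition 6.** There are five steps. The weights in Step 2 are an explicit lattice version of a moment measure (Cordero-Erausquin and Klartag, 2015). Step 3 uses the secret-sharing scheme of Ito, Saito and Nishizeki (1987). Step 4 combines exponential weights with one-step deviations, in the spirit of Brooks and Du (2021).

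*Step 1. Choosing a rule and directions.* Fix a point of $\mathcal V$ and take its rule from Claim 1. Mix in a small amount of $\pi^{FB}$, and then a much smaller amount of a suitable constant rule. We obtain a rule $\pi$ with payoffs arbitrarily close to the target, such that:

- $x_\tau$ is positive and rational for every $\tau\in\hat{\mathcal I}$;
- $w_j>0$ and $W>\nu_j$ for every agent $j$.

For each agent $j$, we want a vector $D_j\in\mathbb R^{\hat{\mathcal I}}$ with

$$
D_j(j)=0,\qquad\sum_\tau x_\tau D_j(\tau)=0,\qquad m_j(\tau)+D_j(\tau)<m_\tau(\tau)\quad(\tau\ne j).
$$

One solution is $D_j(\tau)=m_\tau(\tau)-m_j(\tau)-(W-\nu_j)/(1-x_j)$ for $\tau\ne j$. The equalities have rational coefficients and the inequalities are strict, so we can choose a rational solution. Put $D_0=0$. Since $m_\tau(\tau)>0$ for $\tau\ne0$, there is $\Delta>0$ with

$$
m_j(\tau)+D_j(\tau)\le m_\tau(\tau)-\Delta\qquad\text{for all }j\ne\tau\text{ in }\hat{\mathcal I}.\tag{3}
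$$

Choose a positive integer $L$ that makes every $d_j=LD_j$ an integer vector. Choose an integer $b\ge1$ that bounds all the differences $|d_j(\tau)-d_j(\tau')|$. Since $d_j(j)=0$, also $|d_j(\tau)|\le b$.

*Step 2. Weights on a lattice.* For $z\in\mathbb R^{\hat{\mathcal I}}$, define

$$
\psi(z)=\sum_\tau x_\tau z_\tau-\min_\tau z_\tau .
$$

The *label* $\ell(z)$ is the lowest index at which $z$ is minimal. Call $z$ *clear* if $z_\tau>z_{\ell(z)}+b$ for all $\tau\ne\ell(z)$. These notions are unchanged when a constant is added to all coordinates, so they are defined on $\Lambda=\mathbb Z^{\hat{\mathcal I}}/\mathbb Z\mathbf 1$.

Because $\sum_\tau x_\tau d_j(\tau)=0$, we have $\psi(z-\alpha d_j)-\psi(z)=\min z-\min(z-\alpha d_j)$. It follows that

$$\psi(z-\alpha d_j)\ge\psi(z)\quad\text{for all }\alpha\in\mathbb R\text{ if }\ell(z)=j,\tag{4}$$

$$|\psi(z-d_j)-\psi(z)|\le b\quad\text{for all }z,\tag{5}$$

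$$\psi(z-d_j)-\psi(z)=d_j(\ell(z))\quad\text{if }z\text{ is clear}.\tag{6}$$

For $h>0$, give $z\in\Lambda$ the weight

$$
\xi(z)=\frac1h\,e^{-h\psi(z)}\prod_{\tau\in\hat{\mathcal I}}(1-e^{-hx_\tau}).
$$

Represent each point by the vector with minimum zero, and sum the resulting geometric series. The points that are minimal at $\tau$ have total weight $(1-e^{-hx_\tau})/h\le x_\tau$. The clear points with label $\tau$ have this weight multiplied by $e^{-h(b+1)(1-x_\tau)}$. So the total weight of clear points tends to one as $h\to0$.

Fix $\delta>0$. Choose $h$ so that the clear points have weight above $1-\delta$, and put $A=1/(hL)$. Let $\Lambda_n=\{z:\max z-\min z\le n\}$. Choose $n\ge1$ so that the clear points in $\Lambda_n$ still have weight above $1-\delta$, and so that $A\,\xi(\Lambda\setminus\Lambda_n)<\delta$.

*Step 3. The information structure and a mechanism worth $W$.* Identify $\Lambda$ with $\mathbb Z^I$ through the coordinates $z_i-z_0$. Fix an integer $N>4nb$, so that $\Lambda_n$ embeds in $\mathbb Z_N^I$.

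The designer draws $\sigma$ from $\pi(\mathbf t)$. Given $\sigma=\tau$, and independently of $\mathbf t$, she draws each $z\in\Lambda_n$ with label $\tau$ with probability $\xi(z)/x_\tau$. With the remaining probability she announces $\tau$ to all agents. Thus $z$ is drawn with unconditional probability $\xi(z)$.

After drawing $z$, she draws *keys* $\omega_l\in\mathbb Z_N$ and *shares* $\zeta_l\in\mathbb Z_N^I$ uniformly from the solutions of

$$
\sum_{l\in\mathcal I}(\zeta_l+\omega_ld_l)\equiv z\pmod N.\tag{7}
$$

Agent $j$ observes $\omega_j$ and every share except $\zeta_j$. His signal is uniform given $z$, so he learns only that some $z$ was drawn.

Consider the following mechanism without checks. If all agents report the same announcement, follow it. If all report keys and mutually consistent shares, and the left side of (7) is congruent to a point of $\Lambda_n$, follow that point's label. Otherwise keep the good. Truthful reporting gives the principal $W$.

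We verify (IC). Since $I\ge3$, each share is seen by at least two agents. So any lie other than a change of the agent's own key causes a disagreement and yields zero.

Suppose $j$ adds $\alpha$ to his key. He then wins only if $z+\alpha d_j\equiv z'$ for some $z'\in\Lambda_n$ with label $j$. In the coordinates above, every $2\times2$ minor of the pair $(z'-z,d_j)$ is divisible by $N$ and has absolute value at most $4nb<N$. So all these minors vanish. If $d_j\ne0$, then $z'-z$ is a real multiple of $d_j$. If $d_j=0$, then $z'=z$.

In both cases (4) gives $\xi(z)\le\xi(z')$. For fixed $\alpha$, the map $z\mapsto z'$ is injective. The total weight of points at which the lie wins is therefore at most the weight of points in $\Lambda_n$ with label $j$, which is what truth-telling wins. Hence (IC) holds.

*Step 4. Every optimal mechanism nearly follows $\sigma$.* The signal spaces are finite, so an optimal mechanism $(p,q)$ exists. By Step 3 it has $Y\ge W$. Let $p_j(z)$ and $q_j(z)$ be conditional expectations given $z\in\Lambda_n$.

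Suppose $j$ adds one to his key whenever he has one. If $z-d_j$ was drawn, the reports are uniform on the solutions of (7) for $z$. Averaging (IC) for this deviation and dropping nonnegative terms gives

$$
\sum_{z\in\Lambda_n}\xi(z)p_j(z)\ \ge\ \sum_{z\in\Lambda_n}\xi(z-d_j)\,[p_j(z)-q_j(z)]-\xi(\Lambda\setminus\Lambda_n).
$$

The last term accounts for those $z$ with $z-d_j\notin\Lambda_n$. Put $r_j(z)=\xi(z-d_j)/\xi(z)$. Multiplying by $A$, we obtain

$$
0\le\delta+\sum_{z\in\Lambda_n}\xi(z)\big[A(1-r_j(z))\,p_j(z)+Ar_j(z)\,q_j(z)\big].\tag{8}
$$

Since $1-e^{-v}\le v$, we have $A(1-r_j(z))\le[\psi(z-d_j)-\psi(z)]/L$. By (5) and (6), the right side is always at most $b/L$, and it equals $D_j(\ell(z))$ when $z$ is clear. By (5), we also have $Ar_j(z)\le Ae^{hb}$.

Suppose that $\min_jc_j\ge Ae^{hb}$, and add the right side of (8), for every agent, to $Y$. All checking probabilities then have nonpositive coefficients and can be dropped.

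Let $B=b/L+\max_j\sup|u_j|$, and let $C$ be the set of clear points in $\Lambda_n$. Announcements and points outside $C$ have total probability below $\delta$, so they contribute at most $B\delta$. Using (3) and $D_\tau(\tau)=0$,

$$
\begin{aligned}
Y&\le\sum_{z\in C}\xi(z)\sum_{j\in\hat{\mathcal I}}p_j(z)\big[m_j(\ell(z))+D_j(\ell(z))\big]+(B+I)\delta\\
&\le W-\Delta\sum_{z\in C}\xi(z)\big[1-p_{\ell(z)}(z)\big]+(2B+I)\delta .
\end{aligned}
$$

As $Y\ge W$, we conclude that $|Y-W|\le(2B+I)\delta$. Moreover, the recipient differs from $\sigma$ with probability at most $\delta+(2B+I)\delta/\Delta$. The constants $B$ and $\Delta$ were fixed before $\delta$. Taking $\delta$ small therefore makes the outcome's payoffs arbitrarily close to $(\mathbf x(\pi),W)$, for all sufficiently large costs.

*Step 5. Uniformity and exact attainment.* The set $\mathcal V$ is bounded, so it has a finite $\varepsilon/2$-net. Apply Steps 1–4 with accuracy $\varepsilon/2$ to each point of the net, and take the largest cost threshold. This proves the first statement.

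Let $K$ be a compact subset of the interior of $\mathcal V$. Choose $\varepsilon$ so that the closed $2\varepsilon$-ball around each point of $K$ lies in $\mathcal V$, and let $\min_ic_i\ge\bar c$. Suppose $v\in K\setminus\mathcal O(\mathbf c)$. By Lemma 2, $\mathcal O(\mathbf c)$ is convex, so there is a unit vector $\theta$ with $\theta\cdot o\le\theta\cdot v$ for all $o\in\mathcal O(\mathbf c)$. Then $v+2\varepsilon\theta$ belongs to $\mathcal V$ and is at distance at least $2\varepsilon$ from $\mathcal O(\mathbf c)$. This contradicts the first statement. ∎
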